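# Stein Particles with Momentum Can Escape in Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) adds the Stein variational force to underdamped Langevin dynamics, and its error is analyzed through the stationary distribution of the $M$-particle system. We ask whether this distribution exists, and show that it need not. Two nearby particles can pump their common oscillation by parametric resonance. For an isotropic Gaussian target in dimension at least two, any $M\ge2$, any positive Stein weight and any bandwidth, sufficiently small friction sends the system to infinity almost surely. Moreover, no fixed friction is safe: for every friction and every sufficiently large $M$, the Wasserstein error diverges exponentially on some smooth target with condition number at most four. We also give an explicit condition for stability. For fixed $M$, our bounds show that the friction needed on $L$-smooth targets has order $\sqrt L$.

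## 1 Introduction

Particle methods approximate a posterior distribution by a finite set of interacting points. The best known is Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016]. Stochastic Particle Optimization Sampling (SPOS) [Zhang *et al.*, 2020] combines it with overdamped Langevin dynamics. To obtain acceleration, Li *et al.* [2022] replaced the overdamped part by Underdamped Langevin Dynamics (ULD), which gives SHPOS.

The first-order method is now well understood. Priser *et al.* [2025] described its long-time behavior. Banerjee and Kim [2026] proved finite-particle bounds that are uniform in time and need no smallness of the interaction. ULD is also stable at every friction, and on $m$-strongly log-concave targets it attains the accelerated rate $\sqrt m$ with friction of order $\sqrt m$ [Cao *et al.*, 2023].

Less is known about the combination. Contraction results for kinetic equations with non-symmetric forces require weak interaction [Monmarché, 2023]. Li *et al.* [2022] compare both the iterates and the target with the stationary distribution $\nu_\infty$ of the continuous-time particle system. They assume a small Stein weight, strong convexity and a bounded gradient. The last two conditions cannot both hold on $\mathbb R^d$, so a basic question remains even for a Gaussian target: *does $\nu_\infty$ exist?*

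In this work we answer this question. Our contributions are as follows.

- For isotropic Gaussian targets in dimension $d\ge2$, SHPOS has no stationary distribution at small friction. This holds for all $M\ge2$, however weak the interaction and however wide the kernel. With positive probability, the particles pair up and leave exponentially fast.
- For every friction, we construct a well-conditioned target on which moments of a prescribed, arbitrarily small order diverge exponentially. In particular, when the Stein and gradient forces have equal weight, the accelerated friction of ULD needs $M\gtrsim\sqrt{L/m}$ particles just to keep the worst-case error bounded.
- We prove stability above an explicit friction. For fixed $M$, this threshold matches our lower bound up to a constant factor as $L\to\infty$.

To our knowledge, these are the first divergence results for finite-particle SHPOS. The closest negative results have other causes. The heavy-ball counterexample of Lessard *et al.* [2016] and the non-acceleration theorems of Bou-Rabee [2026] and Sharma [2026] come from time discretization. The resonance of Banman *et al.* [2022] is driven by an external shift in the data. Our instability occurs in continuous time, with exact gradients and a fixed target.

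| Dynamics | ULD | SPOS | SHPOS |
|---|---|---|---|
| momentum | ✓ | × | ✓ |
| Stein force | × | ✓ | ✓ |
| bounded moments for all parameters | ✓ | ✓ | × |

Table 1: Stability on smooth, strongly log-concave targets.

## 2 Preliminaries

The target is $p^*\propto e^{-U}$ on $\mathbb R^d$. We write $F=\nabla U$ and use the RBF kernel $K(\mathbf x)=e^{-|\mathbf x|^2/h}$.

### 2.1 The SHPOS Dynamics

Given friction $\gamma>0$, inverse mass $u>0$ and Stein weight $\beta>0$, the particles solve

$$
\begin{aligned}
d\mathbf x_i&=\mathbf v_i\,dt,\\
d\mathbf v_i&=-\gamma\mathbf v_i\,dt-uF(\mathbf x_i)\,dt-\frac\beta M\sum_{j=1}^MK(\mathbf x_i-\mathbf x_j)\Big[F(\mathbf x_j)-\frac2h(\mathbf x_i-\mathbf x_j)\Big]dt+\sqrt{2u\gamma}\,d\mathbf B_i .
\end{aligned}\tag{1}
$$

This is equation (11) of Li *et al.* [2022]. The kernel is differentiated in its second argument, as in their equation (8), so that this term is repulsive.

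Let $Z_t\in\mathbb R^{2Md}$ be the full state and let $\nu_t=\frac1M\sum_i\mathrm{Law}(\mathbf x_{i,t})$. We write $\nu_\infty$ for the same marginal of a stationary distribution, and $W_2$ for the 2-Wasserstein distance.

### 2.2 Parametric Resonance

Let $c(t)$ be periodic. The equation $\ddot y+c(t)y=0$ is *hyperbolic* if its solution matrix over one period has trace of modulus greater than 2. It then has an exponentially growing solution, even when $c>0$.

Suppose that $c$ is even with period $2t_0$, and let $Y_1,Y_2$ be the solutions with initial data $(1,0)$ and $(0,1)$. The trace is then [Magnus and Winkler, 1966]

$$4Y_1(t_0)\dot Y_2(t_0)-2.\tag{2}$$

When the system itself generates $c(t)$, the resonance is called autoparametric. Baxendale and Namachchivaya [2024] study a noisy mechanical example.

## 3 Methodology

We first normalize (1). Write $U(\mathbf x)=\Lambda\ell^2V(\mathbf x/\ell)$, and measure length in units of $\ell$ and time in units of $(u\Lambda)^{-1/2}$. The velocity equation becomes

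$$
d\mathbf v_i=-g\mathbf v_i\,dt-\nabla V(\mathbf x_i)\,dt-b\sum_je^{-a|\mathbf x_i-\mathbf x_j|^2}\big[\nabla V(\mathbf x_j)-2aT(\mathbf x_i-\mathbf x_j)\big]dt+\sqrt{2gT}\,d\mathbf B_i,\tag{3}
$$

where

$$g=\frac{\gamma}{\sqrt{u\Lambda}},\qquad b=\frac{\beta}{uM},\qquad a=\frac{\ell^2}h,\qquad T=\frac1{\Lambda\ell^2}.$$

Take $V=|\mathbf x|^2/2$ and $T=1$, and isolate two particles from the rest. Their difference $r=\mathbf x_1-\mathbf x_2$ and sum $s=\mathbf x_1+\mathbf x_2$ satisfy

$$\ddot r+g\dot r+\nabla\Omega(r)=2\sqrt g\,\dot B,\qquad \ddot s+g\dot s+c(r)s=2\sqrt g\,\dot B'.\tag{4}$$

Here $B,B'$ are independent Brownian motions and, with $b'=b(1+4a)$,

$$\Omega(r)=\frac{1+b}2|r|^2+\frac{b'}{2a}e^{-a|r|^2},\qquad c(r)=1+b+be^{-a|r|^2}.$$

Thus $z=(r,w)$, with $w=\dot r$, is an ordinary ULD. Its stationary law $\Gamma\propto\exp(-\Omega(r)/2-|w|^2/4)$ does not depend on $g$. The difference modulates the stiffness of the sum and feels no reaction, so a resonance cannot saturate.

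Let $z_0\sim\Gamma$, and let $A_t$ be the $2\times2$ solution matrix of

$$\ddot y+g\dot y+c(r_t)y=0.\tag{5}$$

By ergodicity, $\lambda(g)=\lim t^{-1}\log\|A_t\|$ exists almost surely and in mean.

**Lemma 1.** *For all $a,b>0$ and $d\ge2$, we have $\lambda(g)/g\to\infty$ as $g\to0$.*

The proof finds an open set of resonant frictionless orbits and then shows that noise cannot cancel their effect. The second step adapts the Fisher information method of Bedrossian *et al.* [2022], which is related to the entropy formula of Baxendale [1989]. We pass from a pair to the full system with the following standard fact.

**Lemma 2.** *Consider $dx=v\,dt$, $dv=f(x,v)\,dt+\varsigma\,dB$, where $\varsigma>0$ and $f$ is locally Lipschitz with linear growth. On bounded time intervals, its law is equivalent to that of the free motion $f=0$ from the same point. For any set of positive Lebesgue measure, the probability of lying in it at time 1 has a positive lower bound on each compact set of starting points.*

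For large $\gamma$, we need a stronger modulation than thermal motion provides. We therefore give the potential slightly different curvatures on the two sides of its mode. The oscillation of $s$ then sustains a transverse oscillation of $r$, which in turn amplifies $s$.

## 4 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** *$U$ is smooth, $F(\mathbf 0)=\mathbf 0$, and $mI\preceq\nabla^2U\preceq LI$ with $m>0$.*

Under this assumption the drift of (1) is locally Lipschitz with linear growth, so there is a unique global solution. The starting point below is arbitrary and deterministic.

### 4.2 Main Theorems

We begin with the Gaussian target.

**Theorem 1** (Escape from a Gaussian Target)**.** *Let $U=L|\mathbf x|^2/2$ and $d\ge2$. For all $M\ge2$ and $L,\beta,u,h>0$, there is $\gamma_0>0$ such that the following hold for every $0<\gamma<\gamma_0$.*

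1. *Almost surely, $|Z_t|\to\infty$. Hence (1) has no stationary distribution, and $\sup_tW_2(\nu_t,p^*)=\infty$.*
2. *There is a constant $\lambda>0$ such that, with positive probability, $t^{-1}\log|(\mathbf x_{i,t},\mathbf v_{i,t})|\to\lambda$ for all $i\le2\lfloor M/2\rfloor$. For $M=2$ this probability is one.*

Thus a small weight, a large bandwidth and many particles cannot replace a lower bound on the friction. The next theorem shows that this lower bound must grow with $L$.

**Theorem 2** (Divergence at Every Friction)**.** *There is an absolute constant $c>0$, and for each $\alpha\in(0,1]$ a constant $C_\alpha$, with the following property. Let $M\ge2$, $\gamma,u,h>0$ and $0<\beta\le uM/2$, and suppose that*

$$L\ge C_\alpha M^2\Big(\frac{u\gamma^2}{\beta^2}+\frac{\beta^2}{u\gamma^2h^2}\Big).\tag{6}$$

*Then some potential on $\mathbb R^2$ satisfies Assumption 1 with $m=L/4$ and gives, from every starting point,*

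$$\limsup_{t\to\infty}\frac1{\alpha t}\log\int|\mathbf x|^\alpha\,d\nu_t\ge c\gamma .$$

*In particular, $\limsup t^{-1}\log W_2(\nu_t,p^*)\ge c\gamma$. If a stationary distribution exists, then $\int|\mathbf x|^\alpha d\nu_\infty=\infty$.*

Theorem 2 is a statement about moments. The resonant state may be entered only rarely, and we do not claim almost sure escape here. In the other direction, we have the following bound.

**Theorem 3** (Stability)**.** *Under Assumption 1, suppose that*

$$L<\frac{(u+\beta)\gamma^2}{\beta^2}.\tag{7}$$

*Then, for all $M,d,h$, system (1) has a unique stationary distribution and converges to it in total variation. Moreover, $\sup_t\mathbb Ee^{\delta|Z_t|^2}<\infty$ for some $\delta>0$.*

When $\beta\le u$ and $\gamma\ge\beta/\sqrt{uh}$, the first term of (6) dominates. Conditions (6) and (7) then locate the critical smoothness at $u\gamma^2/\beta^2$, up to a factor $O(M^2)$. Substituting the accelerated friction of ULD into (6) gives the following consequence.

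**Corollary 1** (Particles Needed for Acceleration)**.** *Let $\gamma=2\sqrt{um}$, $\beta=u$ and $h\ge1/m$. If $2\le M\le\sqrt{L/(5C_1m)}$, then $W_2(\nu_t,p^*)$ is unbounded for some target satisfying Assumption 1.*

Finally, let $\mu_{k\eta}$ be the one-particle law after $k$ steps of size $\eta$ of the full-gradient SHPOS algorithm.

**Corollary 2** (The Discrete Algorithm)**.** *In the settings of Theorems 1 and 2, $\sup_kW_2(\mu_{k\eta},p^*)\to\infty$ as $\eta\to0$.*

Hence the bound $\tilde O(M^{-1/2}+e^{-\lambda k\eta}+\eta d^{1/2})$ of Li *et al.* [2022] cannot extend to strongly log-concave targets on $\mathbb R^d$ without a condition on the friction.

## 5 Conclusion

Momentum and the Stein force are each harmless to the stability of Langevin dynamics, but together they allow a pair of particles to gain energy indefinitely. This can destroy the stationary distribution for a Gaussian target, and it can make the error diverge at any prescribed friction. Friction satisfying (7) prevents both effects. We have not determined the size of $\gamma_0$, the behavior in dimension one, or the true dependence on $M$ between (6) and (7).

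## References

[Banerjee and Kim, 2026] S. Banerjee and D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.

[Banman *et al.*, 2022] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.

[Baxendale, 1989] P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields*, 81.

[Baxendale and Namachchivaya, 2024] P. Baxendale and N. Sri Namachchivaya. Almost-sure stability of the single mode solution of a noisy nonlinear autoparametric system. *SIAM J. Math. Anal.*, 56.

[Bedrossian *et al.*, 2022] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.*, 227.

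[Bou-Rabee, 2026] N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

[Cao *et al.*, 2023] Y. Cao, J. Lu, and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 247.

[Huang, 1997] M.-J. Huang. The first instability interval for Hill equations with symmetric single well potentials. *Proc. Amer. Math. Soc.*, 125.

[Karatzas and Shreve, 1991] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer.

[Lessard *et al.*, 2016] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.

[Li *et al.*, 2022] Z. Li, C. Zhang, H. Qian, X. Du, and L. Peng. SHPOS: A theoretical guaranteed accelerated particle optimization sampling method. *IJCAI*.

[Liu and Wang, 2016] Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*.

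[Lyons and Zheng, 1988] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.

[Magnus and Winkler, 1966] W. Magnus and S. Winkler. *Hill's Equation*. Interscience.

[Monmarché, 2023] P. Monmarché. A note on a Vlasov–Fokker–Planck equation with non-symmetric interaction. arXiv:2311.05747.

[Priser *et al.*, 2025] V. Priser, P. Bianchi, and A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. *ICLR*.

[Sharma, 2026] A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.

[Stroock and Varadhan, 1979] D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer.

[Zhang *et al.*, 2020] J. Zhang, R. Zhang, L. Carin, and C. Chen. Stochastic particle-optimization sampling and the non-asymptotic convergence theory. *AISTATS*.

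## Appendix

Auxiliary notation is local to each section.

### A Proof of Lemma 1

**Step 1: resonant orbits.** Set $g=0$. The energy $E=\Omega(r)+|w|^2/2$ and the quantity $J=|r|^2|w|^2-(r\cdot w)^2$ are conserved. The squared radius $\rho=|r|^2$ satisfies

$$\ddot\rho=-\Phi'(\rho),\qquad \tfrac12\dot\rho^2+\Phi(\rho)=-2J,\qquad \Phi(\rho)=2(1+b)\rho^2-4E\rho+\frac{2b'}a\rho e^{-a\rho}.$$

For large $E$, the function $\Phi$ has a single critical point $\rho_E$ on $[0,\infty)$, and $\rho_E\to\infty$ with $E$. Fix $E$ so large that also

$$\Phi''(\rho_E)=4(1+b)+2b'(a\rho_E-2)e^{-a\rho_E}>4(1+b+be^{-a\rho_E}).\tag{8}$$

For $0\le J<J_E:=-\Phi(\rho_E)/2$, the function $\rho$ is periodic. All these values of $J$ occur because $d\ge2$. Start $\rho$ at its minimum and let $t_J$ be the half-period. Then $c(r_t)$ is even and strictly decreasing on $[0,t_J]$.

Let $e(J)$ be the lowest eigenvalue of $-d^2/dt^2-c(r_t)$ on $[0,t_J]$ with $y(0)=\dot y(t_J)=0$. Let $\tilde e(J)$ be the lowest eigenvalue with $\dot y(0)=y(t_J)=0$. Both are continuous in $J$.

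At $J=0$, the function $y=|r|$ satisfies the first boundary conditions and solves $\ddot y+(1+b-b'e^{-a\rho})y=0$. Its Rayleigh quotient is negative, so $e(0)<0$. As $J\to J_E$, we have $t_J\to\pi/\sqrt{\Phi''(\rho_E)}$, so $e(J)$ has a positive limit by (8).

Let $J_0$ be the largest zero of $e$. Its positive ground state $y$ is concave and increasing. Since $c$ decreases strictly, the reflected function $y(t_{J_0}-t)$ has a strictly smaller Rayleigh quotient. Thus $\tilde e(J_0)<0$ (compare [Huang, 1997]). Choose $J$ slightly above $J_0$, so that $\tilde e(J)<0<e(J)$.

Now $\dot Y_2>0$ on $[0,t_J]$. Otherwise, extending $Y_2$ by a constant after a zero of $\dot Y_2$ would give $e(J)\le0$. By Sturm comparison, $\tilde e(J)<0$ forces a zero of $Y_1$ in $(0,t_J)$. It is the only zero in $(0,t_J]$, since $Y_2>0$ there. Hence $Y_1(t_J)<0$, and the trace (2) is less than $-2$.

This inequality persists for nearby $(E,J)$. We obtain a nonempty, open, invariant set $O$ of states $z$ whose orbits are hyperbolic. The expanding and contracting eigenlines $\ell^\pm(z)$ are smooth on $O$ and are transported by (5).

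**Step 2: an entropy inequality.** Let $g>0$ and $\theta_t=A_t\theta_0/|A_t\theta_0|\in S^1$. We compare two laws of $(z,\theta)$ on $[0,t]$, with $z$ stationary under both. Under $P$, the direction $\theta_0$ is uniform and independent of the path $z$. Under $Q$, this is true of $\theta_t$ instead.

The map $\theta_0\mapsto\theta_t$ has derivative $\det A_t/|A_t\theta_0|^2$, and $\det A_t=e^{-gt}$. So $P$ and $Q$ are equivalent, and

$$\mathrm{KL}(P\|Q)\le2\,\mathbb E\log\|A_t\|+gt.$$

We now use forward and backward martingales, as in [Lyons and Zheng, 1988]. The process $(r_{t-\tau},-w_{t-\tau})_{\tau\le t}$ is again a stationary ULD. Its driving Brownian motion is

$$\hat B_\tau=B_t-B_{t-\tau}-\sqrt g\int_{t-\tau}^tw_{t'}\,dt'.$$

Under $Q$, the direction $\theta_{t-\tau}$ is adapted to the reversed filtration enlarged by the independent variable $\theta_t$. For a smooth, compactly supported $\mathbb R^d$-valued function $\psi(z,\theta)$, put

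$$N=\int_0^t\psi(z_{t-\tau},\theta_{t-\tau})\cdot d\hat B_\tau .$$

Then $\mathbb E_Q\exp(\sqrt gN-\frac g2\int_0^t|\psi|^2)=1$. In forward time, the Riemann sums for $N$ use right endpoints. Under $P$ we therefore have

$$N=\int_0^t\psi\cdot dB+\sqrt g\int_0^t(2\,\mathrm{div}_w\psi-w\cdot\psi)\,d\tau .$$

Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to the exponent above, and divide by $gt$. The time-averaged laws of $(z,\theta)$ under $P$ are tight, since their $z$-marginal is $\Gamma$. Any limit point $\Xi_g$ is stationary and satisfies

$$\int\Big(2\,\mathrm{div}_w\psi-w\cdot\psi-\tfrac12|\psi|^2\Big)d\Xi_g\le1+\frac{2\lambda(g)}g .\tag{9}$$

**Step 3: the limit $g\to0$.** Suppose that $\lambda(g)/g$ is bounded above along a sequence $g\to0$. Let $\Xi$ be a limit point of $\Xi_g$ along it. This measure has marginal $\Gamma$. It is invariant under the frictionless flow, because the diffusions converge to that flow locally uniformly in the starting point.

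By (9), $|\int\mathrm{div}_w\psi\,d\Xi|\le C\|\psi\|_\infty$. Hence translating $w$ by a vector $w'$ changes $\Xi$ by at most $C|w'|$ in total variation. If a Borel set has Lebesgue-null $w$-sections, Fubini's theorem shows that almost all its translates are $\Xi$-null. Letting $w'\to0$, we see that the set itself is $\Xi$-null.

If $z\in O$ and $\theta\notin\ell^+(z)\cup\ell^-(z)$, the ratio of the expanding to the contracting component tends to infinity along the flow. By Poincaré recurrence, such points are $\Xi$-null.

Let $\varphi^\pm(z)$ be local angles of the eigenlines. If $\nabla_w\varphi^\pm$ vanished on a ball, the equation for the angle would give

$$w\cdot\nabla_r\varphi^\pm(r)=-\sin^2\varphi^\pm(r)-c(r)\cos^2\varphi^\pm(r)$$

for an open set of $w$. This is impossible, because the right side is nonzero and independent of $w$.

So there is a ball $O'\subset O$ on which both $\nabla_w\varphi^+$ and $\nabla_w\varphi^-$ are nonzero. The set $\{z\in O',\ \theta\in\ell^+(z)\cup\ell^-(z)\}$ has null $w$-sections, yet its $\Xi$-measure is $\Gamma(O')>0$. This contradiction proves the lemma. ∎

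### B Proof of Lemma 2

Equivalence follows from Girsanov's theorem under linear growth [Karatzas and Shreve, 1991, Corollary 3.5.16]. Let $P_z^0$ be the free law. The same formula gives $\mathrm{KL}(P_z^0\|P_z)\le C(1+|z|^2)$ on $[0,1]$. For every event $\mathcal E$,

$$P_z^0(\mathcal E)\log\frac1{P_z(\mathcal E)}\le\mathrm{KL}(P_z^0\|P_z)+\log2.$$

The lower bound follows, since the free state at time 1 is a nondegenerate Gaussian. ∎

### C Proof of Theorem 1

Use (3) with $\Lambda=L$ and $\ell=L^{-1/2}$. By Lemma 1, $\lambda=\lambda(g)>0$ for all small $g$.

Divide the particles into pairs, with one left over if $M$ is odd. Let $P^0$ be the law of the system in which all forces between different groups are deleted. Start the groups independently, with each $(r,\dot r)\sim\Gamma$ and the remaining variables independent standard Gaussians. Below, $\varepsilon>0$ is arbitrarily small and constants may be random.

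**Step 1: one pair.** By Oseledets' theorem, (5) has solutions $y$ and $y_-$ whose phase vectors have exponents $\lambda$ and $-g-\lambda$. They depend only on the path $r$. Normalize them by $y\dot y_--\dot yy_-=e^{-gt}$. Variation of constants gives

$$(s,\dot s)=\zeta_t(y,\dot y)+\zeta^-_t(y_-,\dot y_-),\qquad d\zeta_t=-2\sqrt g\,e^{gt}y_-\,dB',\qquad d\zeta^-_t=2\sqrt g\,e^{gt}y\,dB'.$$

Given $r$, these are Wiener integrals. Gaussian tail bounds on unit intervals and the Borel–Cantelli lemma give $\zeta_t=\zeta+O(e^{-(\lambda-\varepsilon)t})$ and $\zeta_t^-=O(e^{(g+\lambda+\varepsilon)t})$. The limit $\zeta\in\mathbb R^d$ is conditionally a nondegenerate Gaussian.

Likewise, $(r,\dot r)$ and the leftover particle are $O(e^{\varepsilon t})$, since their suprema over unit intervals have bounded moments. Hence both members of pair $k$ satisfy

$$(\mathbf x_i,\mathbf v_i)=\tfrac12\zeta^{(k)}(y_k,\dot y_k)+O(e^{\varepsilon t}).\tag{10}$$

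Let $\mathcal E$ be the event in part 2 of the theorem. We have shown that $P^0(\mathcal E)=1$.

**Step 2: the deleted forces.** Since $d\ge2$, any two of the vectors $\zeta^{(k)}$ are almost surely linearly independent. Let $i$ belong to pair $k$ and $j$ to another group. By (10),

$$|y_k|+|\mathbf x_i|+|\mathbf x_j|\le C\big(|\mathbf x_i-\mathbf x_j|+e^{\varepsilon t}\big).$$

The deleted forces between $i$ and $j$ are therefore at most $Ce^{\varepsilon t}e^{-a|\mathbf x_i-\mathbf x_j|^2/2}$. This is superexponentially small outside the set $D=\{t:|y_k(t)|\le e^{2\varepsilon t}\}$.

On $D$, the angle $\varphi$ of $(y_k,\dot y_k)$ satisfies $|\cos\varphi|\le Ce^{-(\lambda-3\varepsilon)t}$. The derivative $\dot\varphi$ is bounded, and it is at most $-1/2$ near the zeros of $\cos\varphi$. So $D\cap[n,n+1]$ has length $O(e^{-(\lambda-3\varepsilon)n})$. Taking $\varepsilon<\lambda/5$, we find that the deleted forces are square integrable on $[0,\infty)$, $P^0$-almost surely.

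**Step 3: the true system.** Let $P$ be the law of (3) with the same initial distribution. By Step 2, the Girsanov density of $P$ relative to $P^0$ on $[0,t]$ converges $P^0$-almost surely to a positive limit $D_\infty$. Hence $P(\mathcal E)\ge\mathbb E^0[D_\infty1_{\mathcal E}]>0$.

Thus $q(z)=P_z(\mathcal E)$ is positive on a set of positive Lebesgue measure. The event $\mathcal E$ is invariant under time shifts, so Lemma 2 gives $q$ a positive lower bound on every compact set. When $M=2$ no force was deleted, so $q=1$ almost everywhere, and then everywhere by Lemma 2. This proves part 2.

By Lévy's zero–one law, $q(Z_t)\to1_{\mathcal E}$ almost surely along rational times. A path with $\liminf|Z_t|<\infty$ must therefore belong to $\mathcal E$, which is impossible. Hence $|Z_t|\to\infty$ almost surely, and there is no stationary distribution.

Finally, suppose that $W_2(\nu_t,p^*)$ were bounded. Then the positions, and hence the forces, would have bounded second moments. The damped velocity equation would give $\sup_t\mathbb E|Z_t|^2<\infty$, a contradiction. ∎

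### D Proof of Theorem 2

Here $c$, $C$ and $O(\cdot)$ involve only absolute constants. Constants in $O_*(\cdot)$ may depend on all parameters, but not on the amplitude $S$ introduced below.

Use (3) with $\Lambda=3L/4$ and $\ell^2=hg/b$. Then

$$a=\frac gb=\frac{M\gamma\sqrt u}{\beta\sqrt\Lambda},\qquad M^2T=\frac{M\beta}{\gamma h\sqrt{u\Lambda}}.$$

By (6), both quantities are as small as we wish once $C_\alpha$ is large. Also $b\le1/2$, so $g\le a$ and $k:=1+2b\in(1,2]$.

**Step 1: the potential.** Fix a smooth step function $\chi$, equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. Set $\omega_-=1$, $\omega_+=1+\delta_0$ and $q_\pm=\omega_\pm^2(1+g\Delta_\pm)$. Define

$$V(\xi_1,\xi_2)=V_1(\xi_1)+\frac{\xi_2^2}2\Big[q_-+(q_+-q_-)\,\chi\Big(\frac{\xi_1}{\sqrt{1+\xi_2^2}}\Big)\Big],$$

where $kV_1''=\omega_-^2+(\omega_+^2-\omega_-^2)\chi$ and $V_1(0)=V_1'(0)=0$. Differentiating gives

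$$\nabla^2V=\mathrm{diag}(1/k,1)+O(\delta_0+g\max|\Delta_\pm|).$$

Fix a small absolute constant $\delta_0\in(0,1/2]$. Step 3 will choose $\Delta_\pm=O(1)$. For small $g$ we then have $\frac13I\preceq\nabla^2V\preceq\frac43I$, which gives Assumption 1 with $m=L/4$.

**Step 2: the return map at infinite amplitude.** Let $r=(r_1,r_2)$ and $s=(s_1,s_2)$ be the difference and sum of the first two particles. Put $n=(1-e^{-a|r|^2})/a$, which equals $|r|^2+O(a)$ on bounded sets. When $s_1=Sy$ with $S$ large, we will compare (3) with the model

$$
\begin{aligned}
\ddot y+g\dot y+\omega_\sigma^2(1-gn/k)\,y&=0,& \ddot r_2+g\dot r_2+q_\sigma(1+gn)\,r_2&=0,\\
\ddot r_1+g\dot r_1+k^{-1}\omega_\sigma^2(1+gn)\,r_1&=0,& \ddot s_2+g\dot s_2+q_\sigma(k-gn)\,s_2&=0,
\end{aligned}\tag{11}
$$

where $\sigma=\operatorname{sign}y$.

Start with $(y,\dot y)=(0,1)$, and write $X=(r_2,\dot r_2;r_1,\dot r_1;s_2,\dot s_2)$. Let $\tau$ be the second positive zero of $y$. Define $\Pi(X(0))=X(\tau)$ and $G(X(0))=\log\dot y(\tau)$.

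The zeros of $y$ are transversal. Hence $\tau$, $\Pi$ and $G$ are smooth in $(X,g,a,k)$, viewed as independent variables, for bounded $X$, small $g,a\ge0$ and $k\in[1,2]$.

At $g=0$ we have $\tau=\tau_0:=\pi/\omega_++\pi/\omega_-$ and $G=0$, and $\Pi$ is the linear map

$$I\oplus R(k^{-1/2})\oplus R(k^{1/2}).$$

Here $R(\nu)$ is the product of the solution matrices of oscillators with frequencies $\nu\omega_\pm$, each run through the phase $\pi\nu$. Consequently,

$$D^2\Pi=O(g),\qquad DG=O(g).\tag{12}$$

We compute the first order in $g$ on the invariant plane $X=(p,w;0,0;0,0)$. During one half-swing, put $\varphi=\omega_\sigma t$ and $\bar w=w/\omega_\sigma$. To leading order, $y\propto\sin\varphi$ and $r_2=p\cos\varphi+\bar w\sin\varphi$. We have

$$\int_0^\pi r_2^2\sin^2\varphi=\frac\pi8(p^2+3\bar w^2),\qquad\int_0^\pi r_2^2\sin\varphi\cos\varphi=\frac\pi4p\bar w,$$

$$\int_0^\pi r_2^3\,(\cos\varphi,\sin\varphi)=\frac{3\pi}8(p^2+\bar w^2)(p,\bar w).$$

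Variation of constants gives the following, with errors $O(g(g+a))$.

- The next zero of $y$ is delayed by the phase $g\pi(p^2+3\bar w^2)/(8k)$.
- The quantity $\log|\dot y|$ increases by $\frac{g\pi}{\omega_\sigma}\big(\frac{pw}{4k}-\frac12\big)$.
- Including the delay, and apart from an overall change of sign, $(p,w)$ increases by $\frac{g\pi}{\omega_\sigma}\big(-\frac p2+w\Theta_\sigma,\,-\frac w2-p\,\omega_\sigma^2\Theta_\sigma\big)$.

Here

$$\Theta_\sigma=\frac{\Delta_\sigma}2+Ap^2+B\frac{w^2}{\omega_\sigma^2},\qquad A=\frac{3+1/k}8,\qquad B=\frac{3+3/k}8.$$

Let $\langle\cdot\rangle$ denote the average over $\sigma=\pm$ with weights $\pi/(\omega_\sigma\tau_0)$. The two sign changes cancel. On the invariant plane we obtain, with errors in $C^1$,

$$\Pi=\mathrm{id}+g\tau_0f+O(ga),\qquad G=g\tau_0\Big(\frac{pw}{4k}-\frac12\Big)+O(ga),\tag{13}$$

where

$$f(p,w)=\Big(-\frac p2+w\langle\Theta\rangle,\ -\frac w2-p\langle\omega^2\Theta\rangle\Big).$$

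**Step 3: an attracting state that gains energy.** Choose $p_0,w_0>0$ with

$$p_0w_0=8,\qquad A\langle\omega^2\rangle p_0^4=B\langle\omega^{-2}\rangle w_0^4 .$$

The equation $f(p_0,w_0)=0$ is a linear system for $\Delta_\pm$. It is nonsingular because $\omega_+\ne\omega_-$, and we take its solution. At this point,

$$Df=\begin{pmatrix}-\frac12+16A&\frac{p_0}{2w_0}+2B\langle\omega^{-2}\rangle w_0^2\\[2pt] \frac{w_0}{2p_0}-2A\langle\omega^2\rangle p_0^2&-\frac12-16B\end{pmatrix}.$$

Its trace is $-1-16(B-A)<-1$. By the Cauchy–Schwarz inequality, its determinant satisfies

$$8(B-A)+256AB\big(\langle\omega^2\rangle\langle\omega^{-2}\rangle-1\big)\ge\frac2k\ge1 .$$

So both eigenvalues have negative real part, uniformly in $k\in[1,2]$. For small $a$, the implicit function theorem gives a fixed point $X_*$ of $\Pi$ in the invariant plane, within $O(a)$ of $(p_0,w_0)$.

Since $n$ is even in $r_1$ and independent of $s_2$, the derivative there is block diagonal:

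$$D\Pi(X_*)=\big(I+g\tau_0Df+O(ga)\big)\oplus R_1\oplus R_2 .$$

The first block has norm at most $1-cg$ in a Lyapunov norm for $Df$. The other two blocks equal $R(k^{\mp1/2})+O(g)$, and each has determinant exactly $e^{-g\tau}$.

For $\nu=k^{\pm1/2}$ we have $0<\sin^2\pi\nu<0.93$, so

$$\operatorname{tr}R(\nu)=2-\Big(2+\frac{\omega_+}{\omega_-}+\frac{\omega_-}{\omega_+}\Big)\sin^2\pi\nu\in(-2,2).$$

Also, $R(1)=I$ and $R'(1)=\pi\sum_\sigma\left(\begin{smallmatrix}0&1/\omega_\sigma\\-\omega_\sigma&0\end{smallmatrix}\right)$. Hence the traceless part of $R(k^{\pm1/2})$, divided by $b$, stays in a compact set of matrices with positive determinant for $0<b\le1/2$. Since $g/b=a$ is small, the same holds for $e^{g\tau/2}R_j$.

A traceless matrix $J$ with positive determinant is skew for the positive definite form $\xi\mapsto|\det(\xi,J\xi)|$. In the corresponding norm, $e^{g\tau/2}R_j$ is conformal with determinant one, and so is an isometry.

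Combining the three blocks gives a Euclidean norm $\|\cdot\|$, uniformly equivalent to the standard one, with $\|D\Pi(X_*)\|\le1-cg$. By (12) and (13), there are absolute constants $c,\delta>0$ such that

$$\|\Pi(X)-X_*\|\le(1-cg)\|X-X_*\|\quad\text{and}\quad G(X)\ge cg\qquad\text{if }\|X-X_*\|\le\delta.\tag{14}$$

**Step 4: one cycle of the true system.** Let $x,v$ collect the other $M-2$ particles. Let $\Sigma=I+b\mathbf 1\mathbf 1^\top$ act on their indices, and write $\langle x,v\rangle_\Sigma=x\cdot\Sigma^{-1}v$. Define

$$H=\sum_{i\ge3}V(\mathbf x_i)+\frac12|v|_\Sigma^2+\frac g2\langle x,v\rangle_\Sigma+\frac{g^2}4|x|_\Sigma^2\ \asymp\ |x|^2+|v|_\Sigma^2 .$$

Put $H_0=c_0/M$ with a small absolute constant $c_0$, and set

$$D=\frac{\|X-X_*\|^2}{\delta^2}+\frac H{H_0}.$$

Call a state *admissible* if $s_1=0$, $S:=\dot s_1\ge S_0$ and $D<1$. The constant $S_0$ is chosen last, so large that every $O_*(1/S)$ term below is at most $gT$.

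Start from an admissible state, and let $\mathcal B$ be the four-dimensional Brownian motion driving $(r,s)$. Let $\vartheta$ be the first of three times:

- the second positive zero of $s_1$;
- the time at which $\sqrt{gT}|\mathcal B|$ reaches a small absolute constant $\delta_1$;
- the time at which $H$ reaches $2H_0$.

Let $\mathcal G$ be the event that the zero of $s_1$ comes first.

*The pair.* We work up to time $\min(\vartheta,8)$, and while $X$ remains within distance 1 of the solution $\bar X$ of (11) with the same initial data. The estimates will show that the two additional restrictions never take effect.

In this range, $y=s_1/S$ solves the integrated form of its equation in (11) up to $O_*(1/S)$. In particular, it crosses zero transversally. There are three other discrepancies from (11).

1. A member of the pair may lie in the zone $|\xi_1|\le\sqrt{1+\xi_2^2}$, or on the side opposite to $\operatorname{sign}s_1$. This lasts for time $O_*(1/S)$, during which the forces on $X$ are bounded.
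2. The forces between the pair and the other particles decay like a Gaussian function of $s_1$, because those particles are bounded. Their time integrals are $O_*(1/S)$.
3. The equations for $X$ contain the noise $2\sqrt{gT}\,d\mathcal B$, and the equation for $r$ contains the repulsion $4gTe^{-a|r|^2}r$.

Put $\mathcal Y=\sup|X-\bar X|$. The variable $X$ enters the equation for $y$ with a factor $g$. So $(y,\dot y)$ and the zeros of $y$ differ from their model values by $O(g\mathcal Y+gT)$. Grönwall's inequality then gives

$$\mathcal Y\le C\big(\sqrt{gT}\sup|\mathcal B|+gT\big).$$

For small $\delta_1$ and $g$, this justifies the restriction on $X$ and shows that $\vartheta\le8$. By (14), on $\mathcal G$ we have

$$\vartheta=\tau_0+O(g)\in[4,8],\qquad \dot s_1(\vartheta)\ge e^{cg}S.\tag{15}$$

Let $N(t)$ solve the linear equations for $X$ at $g=0$, with their deterministic switching times, zero initial data and noise $2\,d\mathcal B$. This is a centered Gaussian process. The true switching times are within $O(g)$ of these deterministic ones, and within $O(g\mathcal Y+gT)$ of those of the model. Subtracting the three systems gives

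$$X-\bar X-\sqrt{gT}N=O(g\mathcal Y+gT).$$

The supremum of $|N(t)-N(\tau_0)|$ over $|t-\tau_0|\le Cg$ has $L^2$ norm $O(\sqrt g)$. Hence, on $\mathcal G$,

$$X(\vartheta)=\Pi(X(0))+\sqrt{gT}\,N(\tau_0)+\mathrm{err},\qquad\|\mathrm{err}\,1_{\mathcal G}\|_{L^2}\le Cg\sqrt T.$$

Since $N(\tau_0)$ is centered, (14) yields

$$\mathbb E\big[\|X(\vartheta)-X_*\|^2;\mathcal G\big]\le(1-cg)\|X(0)-X_*\|^2+Cg\sqrt T.\tag{16}$$

By Doob's inequality, the noise barrier is reached with probability at most $CgT$.

*The other particles.* Apart from friction and noise, their force is $-\Sigma(\nabla V(\mathbf x_i))_{i\ge3}+\mathcal R+\mathcal R'$. Here $\mathcal R'$ is the force from the pair, and

$$|\mathcal R_i|\le Cg\sum_{j\ge3}\big(|\mathbf x_i-\mathbf x_j|^2|\mathbf x_j|+T|\mathbf x_i-\mathbf x_j|\big).$$

Thus $|\mathcal R|\le CgM(H+T)\sqrt H$. By Itô's formula, the drift of $H$ is at most

$$-\frac g2|v|_\Sigma^2-\frac g2\sum_{i\ge3}\mathbf x_i\cdot\nabla V(\mathbf x_i)+C\sqrt H\,(|\mathcal R|+|\mathcal R'|)+2gTM.$$

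For small $c_0$ and $MT$, this is at most $-cgH+2gTM+C|\mathcal R'|$ before time $\vartheta$. Optional stopping gives $\mathbb E[e^{cg\vartheta}H(\vartheta)]\le H(0)+CgTM$. Since $\vartheta\ge1$ on $\mathcal G$ and $e^{cg}\le2$, we obtain

$$\mathbb E\Big[\frac{H(\vartheta)}{H_0};\mathcal G\Big]+P\big(H(\vartheta)=2H_0\big)\le e^{-cg}\frac{H(0)}{H_0}+CgTM^2.\tag{17}$$

**Step 5: iteration.** Set $D'=D(\vartheta)$ on $\mathcal G$, and $D'=1$ otherwise. Adding (16), (17) and the probability of the noise barrier gives

$$\mathbb ED'\le(1-cg)D+\varepsilon g,\qquad\varepsilon=C(\sqrt T+M^2T).$$

If $\varepsilon\le c$, it follows that

$$\mathbb E(1-D')_+\ge1-D+cgD-\varepsilon g\ge(1-\varepsilon g)(1-D).$$

Call the cycle successful if $D'<1$. By (15), it then ends in an admissible state. By the strong Markov property, the first $j$ cycles all succeed with probability at least $(1-\varepsilon g)^j(1-D)$.

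The free motion can follow any smooth path with the given initial data arbitrarily closely in position and velocity. So, by Lemma 2, from any initial law the system reaches an admissible state with $D\le1/2$ before time 1 with positive probability.

Suppose that the next $\lceil t/4\rceil+4$ cycles succeed. By (15), the interval $[t,t+16]$ then contains a full cycle with $S\ge S_0e^{cg(t-1)/8}$. Therefore, for large $t$,

$$\int_t^{t+16}\mathbb E|s_1(t')|^\alpha\,dt'\ge c_*\exp\Big(\frac{\alpha cgt}8-\frac{\varepsilon gt}2\Big),$$

where $c_*>0$ does not depend on $t$.

Choose $C_\alpha$ so large that $\varepsilon\le\alpha c/8$. The product $gt$ equals $\gamma$ times the original time, so this proves the claimed growth. The bound holds for every initial law. Applied to a stationary one, it shows that $\nu_\infty$ has infinite $\alpha$-th moment. ∎

### E Proof of Theorem 3

Put $c_i=\frac\beta M\sum_jK(\mathbf x_i-\mathbf x_j)\in[0,\beta]$. Apart from friction and noise, the force on particle $i$ in (1) is

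$$-(u+c_i)F(\mathbf x_i)+R_i,\qquad |R_i|\le\beta\Big(L+\frac2h\Big)\sup_{\rho\ge0}\rho e^{-\rho^2/h}.\tag{18}$$

Take $U(\mathbf 0)=0$, and define

$$H_i=uU(\mathbf x_i)+\frac12|\mathbf v_i|^2+\frac\gamma2\mathbf x_i\cdot\mathbf v_i+\frac{\gamma^2}4|\mathbf x_i|^2.$$

The generator $\mathcal L$ satisfies

$$\mathcal LH_i\le-\frac\gamma2\big[|\mathbf v_i|^2+(u+c_i)\,\mathbf x_i\cdot F(\mathbf x_i)\big]-c_i\,\mathbf v_i\cdot F(\mathbf x_i)+C(1+|\mathbf x_i|+|\mathbf v_i|).$$

Convexity and smoothness give $|F(\mathbf x)|^2\le L\,\mathbf x\cdot F(\mathbf x)$. Hence the modulus of the second term is at most that of the first term multiplied by

$$\frac{c_i\sqrt L}{\gamma\sqrt{u+c_i}}\le\frac{\beta\sqrt L}{\gamma\sqrt{u+\beta}}<1 .$$

So $H=\sum_iH_i\asymp|Z|^2$ satisfies $\mathcal LH\le-cH+C$. Since $|\nabla_vH|^2\le CH$, we also have $\mathcal Le^{\delta H}\le-e^{\delta H}+C'$ for small $\delta$.

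This gives the moment bound, and a stationary distribution exists by the Krylov–Bogoliubov theorem. By Lemma 2, all transition probabilities are equivalent to Lebesgue measure. Doob's theorem then gives uniqueness and convergence in total variation. ∎

The same proof with $\beta=0$ gives the ULD entry of Table 1. For SPOS, the expression (18) is the drift of the position, so $|\mathbf x_i|^2$ is a Lyapunov function for all parameters.

### F Proof of Corollary 2

The algorithm takes an Euler step for the drift of (1). It adds Gaussian noise with velocity variance $2u\gamma\eta+O(\eta^2)$, position variance $O(\eta^3)$ and covariance $O(\eta^2)$. Its one-step mean and covariance, divided by $\eta$, therefore converge locally uniformly to the coefficients of the well-posed equation (1), and its fourth moments are locally $O(\eta^2)$.

By the diffusion approximation theorem [Stroock and Varadhan, 1979, Section 11.2], $\mu_{\lfloor t/\eta\rfloor\eta}\to\nu_t$ weakly for each $t$. Since $W_2(\cdot,p^*)$ is lower semicontinuous,

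$$\liminf_{\eta\to0}\ \sup_kW_2(\mu_{k\eta},p^*)\ge\sup_tW_2(\nu_t,p^*)=\infty .\qquad∎$$
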